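# Almost Sure Convergence and a Jump Inequality for W-Mappings of a Stationary Sequence of Nonexpansive Mappings as the Weights Tend to One

Claude

*Autonomous unpublished manuscript*

We study the W-mapping $W_\mu$ of an infinite sequence of nonexpansive self-mappings of a closed convex set in a separable Hilbert space, as its constant weight $\mu$ tends to one. For a fixed order of the mappings the limit need not exist. Suppose that the mappings form a stationary random sequence and have either a common fixed point or a bounded domain. We prove that $W_\mu x$ then converges strongly with probability one, and that its expected number of jumps larger than $\lambda$ is at most $KD^2/\lambda^2$. Here $K$ is absolute, and $D$ is at most the distance from $x$ to the common fixed points or the diameter of the domain. The order of this bound is optimal. No independence, compactness or strict contraction is assumed. For bounded domains, almost sure convergence extends to separable uniformly smooth Banach spaces and to a class of variable weights. We give applications to variational inequalities over common fixed point sets.

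## 1. Introduction

In what follows, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $T:C\to C$ is nonexpansive if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in C$, and $F(T)$ is its fixed point set.

Given nonexpansive mappings $T_0,T_1,\ldots$ of $C$, weights $\mu_k\in[0,1]$ and anchors $x_k\in C$, put

$$U_{n,n}=x_n,\qquad U_{n,k}=(1-\mu_k)x_k+\mu_kT_kU_{n,k+1}\quad(0\le k<n),\tag{1.1}$$

and let $U_k=\lim_nU_{n,k}$ when this limit exists. If all anchors equal $x$, then $x\mapsto U_0$ is the W-mapping of Shimoji and Takahashi [1]. They showed that it is well defined, with fixed point set $F=\bigcap_kF(T_k)$, provided that $F\ne\emptyset$ and $0<\mu_k\le\mu<1$.

Wangkeeree and Kamraksa [2] used W-mappings in a viscosity scheme for a variational inequality and fixed point problem. There the W-mappings encode $F$, and an outer iteration selects a point of it. Recently, Sulaver [3] allowed the weights to approach one as $k\to\infty$, with each individual weight staying away from one.

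We ask what the W-mapping itself does when all its weights tend to one. Write $W_\mu x=U_0$ for the constant weights $\mu_k=\mu$. Write $S_nx=U_{n,0}$ for the weights $\mu_k=1-1/(n-k)$, $k<n$. Two special cases are classical.

First, if all $T_k$ equal one mapping $T$ with a fixed point, then

$$W_\mu x=(1-\mu)x+\mu TW_\mu x,\qquad S_nx=\frac1nx+\Big(1-\frac1n\Big)TS_{n-1}x.\tag{1.2}$$

Browder [4] and Halpern [5] proved that $W_\mu x\to P_{F(T)}x$, and Wittmann [6] proved the same for $S_nx$. Reich [7] extended Browder's theorem to uniformly smooth spaces, and Bauschke [8] treated Halpern's iteration with a periodic order.

Second, if the $T_k$ are linear, then

$$W_\mu x=(1-\mu)\sum_{k\ge0}\mu^kT_0\cdots T_{k-1}x_k,\qquad S_nx=\frac1n\sum_{k<n}T_0\cdots T_{k-1}x_k.\tag{1.3}$$

For stationary data with integrable anchors, these means converge almost surely by the theorem of Beck and Schwartz [9]. More is known for ordinary ergodic averages. For a family $(u_t)$ indexed by a set of reals, let $N_\lambda(u_t)$ be the supremum of all $N$ for which there are indices with

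$$s_1<t_1\le s_2<t_2\le\cdots\le s_N<t_N,\qquad\|u_{t_i}-u_{s_i}\|>\lambda\quad(1\le i\le N).\tag{1.4}$$

For $T_k=I$ and scalar anchors, the work of Bourgain [10] and of Jones, Kaufman, Rosenblatt and Wierdl [11] gives

$$\lambda^2\,\mathbb EN_\lambda(S_nx)\le K\,\mathbb E|x_0|^2.\tag{1.5}$$

Their proofs compare the averages with a martingale and use inequalities of Lépingle type [12].

For nonlinear random mappings, the backward products $T_0\cdots T_nx$ converge almost surely under contraction hypotheses [13, 14]. For mappings that are only nonexpansive, Karlsson and Margulis [15] obtained the limit of $n^{-1}T_0\cdots T_nx$, which is zero whenever the orbits are bounded. Hermer, Luke and Sturm [16] studied convergence in distribution for independent mappings in Euclidean space. The pointwise ergodic theorem fails for Cesàro means of general nonlinear operators [17]. Wittmann [18] proved one for recursively defined averages of certain order-preserving operators on scalar function spaces.

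Motivated by these results, we prove almost sure strong convergence of $W_\mu x$ and $S_nx$, together with an inequality of the form (1.5), for stationary sequences of nonexpansive mappings and square integrable anchors. The only further assumption is condition (C2) below, which holds if there is a common fixed point or if $C$ is bounded. To our knowledge, both conclusions are new in this generality. The martingale comparison is replaced by a superadditive energy carried by the recursion (1.1).

## 2. Preliminaries

For $u,v\in H$ and real $s,t$, expanding the squares gives

$$\|(1-s)u+sv\|^2=(1-s)\|u\|^2+s\|v\|^2-s(1-s)\|u-v\|^2,\tag{2.1}$$

$$\|su-tv\|^2=st\|u-v\|^2+(t-s)\big(t\|v\|^2-s\|u\|^2\big).\tag{2.2}$$

Let $(\Omega,\mathbb P)$ be a probability space, and let $\mathcal C=L^2(\Omega;C)$, with norm $\|\cdot\|_2$. We use the following conditions.

**(C1)** The map $\theta:\Omega\to\Omega$ preserves $\mathbb P$. Each $T_\omega:C\to C$ is nonexpansive, $\omega\mapsto T_\omega u$ is measurable for every $u\in C$, and $T_k=T_{\theta^k\omega}$.

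**(C2)** The operator $(\mathcal Th)(\omega)=T_\omega h(\theta\omega)$ has a fixed point $p\in\mathcal C$.

Condition (C1) is what we mean by a stationary sequence. Under (C1) and (C2), $\mathcal T$ is a nonexpansive self-mapping of $\mathcal C$, so $F(\mathcal T)$ is closed and convex. A common fixed point gives a constant solution in (C2). If $C$ is bounded, (C2) follows from the Browder–Göhde–Kirk theorem in $L^2(\Omega;H)$.

For an integrable $x:\Omega\to C$ we take the anchors $x_k=x\circ\theta^k$, and we write $p_k=p\circ\theta^k$. For constant weights,

$$\|U_{n+1,0}-U_{n,0}\|\le\mu^{n+1}\big(\|x_n-p_n\|+\|x_{n+1}-p_{n+1}\|\big).$$

Moreover, $\sum_{n\ge1}n^{-2}\|x_n-p_n\|<\infty$ almost surely. Hence, outside one null set, $W_\mu x$ exists and is continuous in $\mu\in[0,1)$. If $x\in\mathcal C$, then $S_1x=x$ and (1.2) holds in $\mathcal C$ with $\mathcal T$ in place of $T$.

The $r$-variation of a family $(u_t)$ is the supremum of $(\sum_i\|u_{t_{i+1}}-u_{t_i}\|^r)^{1/r}$ over finite increasing sequences of indices. We need the following lemmas.

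**Lemma 2.1** (see [7]). *Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset of a uniformly smooth Banach space, and let $x$ belong to this set. Then the solution of $y=(1-\mu)x+\mu Ty$ converges strongly to a fixed point of $T$ as $\mu\uparrow1$.*

**Lemma 2.2** (see [19]). *Let $\vartheta$ preserve $\mathbb P$, and let $G_n\ge0$ be integrable with $G_{n+m}\le G_n+G_m\circ\vartheta^n$. If $\mathbb EG_n/n\to0$, then $G_n/n\to0$ almost surely.*

**Lemma 2.3** (see [20]). *Let $0\le a_n\le(1-t_n)a_{n-1}+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $b_n\to0$. Then $a_n\to0$.*

**Lemma 2.4** (Rademacher–Menshov; see [21]). *The 2-variation of a continuous family $(u_t)$ on $[2^j,2^{j+1}]$ is at most*

$$\sqrt2\sum_{l\ge0}\Big(\sum_{i=0}^{2^l-1}\big\|u_{2^j+(i+1)2^{j-l}}-u_{2^j+i2^{j-l}}\big\|^2\Big)^{1/2}.\tag{2.3}$$

*For a family indexed by the integers of this interval, the same holds with $0\le l\le j$.*

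*Proof.* An interval with dyadic endpoints splits into dyadic intervals, at most two of each length. Apply this to each increment and use Minkowski's inequality. Other endpoints are handled by continuity. □

The next lemma is the usual separation of long and short jumps; compare [11, 22].

**Lemma 2.5.** *Let $(u_t)$ be indexed by a subset of $[1,\infty)$. Suppose that on each block $[2^j,2^{j+1})$ its 2-variation is at most $\rho_j$ and $\|u_t-z_j\|\le\rho_j$. Then*

$$N_\lambda(u_t)\le N_{\lambda/3}(z_j)+19\lambda^{-2}\sum_j\rho_j^2.\tag{2.4}$$

*Proof.* At most $\lambda^{-2}\sum\rho_j^2$ pairs in (1.4) have both indices in one block. Each block contains an index of at most two other pairs. So at most $18\lambda^{-2}\sum\rho_j^2$ of the other pairs have an index in a block with $\rho_j>\lambda/3$. The remaining pairs give jumps of $(z_j)$ larger than $\lambda/3$. □

For the rest of this section, assume (C1) and (C2), fix $x\in\mathcal C$, and put

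$$q=P_{F(\mathcal T)}x,\qquad D=\|x-q\|_2,\qquad y_r=W_{1-1/r}x\quad(r\ge1).\tag{2.5}$$

We abbreviate $S_nx$ to $S_n$ and write $q_k=q\circ\theta^k$. The first part of the next lemma follows Halpern's argument [5].

**Lemma 2.6.** *The function $\varphi(r)=(1-1/r)\|x-\mathcal Ty_r\|_2^2$ is nondecreasing with values in $[0,D^2]$, and*

$$\|y_{r'}-y_r\|_2^2\le\frac{r'-r}{r+r'-1}\big(\varphi(r')-\varphi(r)\big),\qquad 1\le r<r'.\tag{2.6}$$

*Moreover, $y_r\to q$ and $S_n\to q$ in $L^2$, and*

$$\sum_{j\ge0}\|S_{2^j}-y_{2^j}\|_2^2\le2D^2.\tag{2.7}$$

*Proof.* By (2.1) and nonexpansiveness, $\|y_r-q\|_2^2+\varphi(r)\le D^2$. Apply (2.2) with $s=1-1/r$, $t=1-1/r'$, $u=x-\mathcal Ty_r$ and $v=x-\mathcal Ty_{r'}$. This gives

$$(1-st)\|y_{r'}-y_r\|_2^2\le(t-s)\big(\varphi(r')-\varphi(r)\big),$$

which is (2.6). Hence $\varphi$ is nondecreasing and $y_r$ converges. Its limit is a fixed point at distance at most $D$ from $x$, so it equals $q$.

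By (1.2),

$$n\|S_n-y_n\|_2\le(n-1)\|S_{n-1}-y_{n-1}\|_2+(n-1)\|y_n-y_{n-1}\|_2.$$

Summing, and using (2.6) and the Cauchy–Schwarz inequality, we obtain

$$\|S_n-y_n\|_2^2\le\frac1n\sum_{k=2}^nk\big(\varphi(k)-\varphi(k-1)\big).$$

The right side tends to zero by Kronecker's lemma, and its sum over $n=2^j$ is at most $2D^2$. □

We now introduce the main tool. For integers $0\le a<b$, let $S(a,b)=S_{b-a}\circ\theta^a$. Thus $S(b-1,b)=x_{b-1}$ and

$$S(k,b)=\frac1{b-k}x_k+\Big(1-\frac1{b-k}\Big)T_kS(k+1,b),\qquad k<b-1.$$

Put $\varepsilon(b-1,b)=0$ and

$$\varepsilon(k,b)=\Big(1-\frac1{b-k}\Big)\|x_k-T_kS(k+1,b)\|^2,\qquad k<b-1.$$

For $a\le b\le c$, define the energy and its defect by

$$\mathcal E(a,b)=\sum_{k=a}^{b-1}\varepsilon(k,b),\qquad\Delta(a,b,c)=\mathcal E(a,c)-\mathcal E(a,b)-\mathcal E(b,c).\tag{2.8}$$

If all $T_k=I$, then $\mathcal E(a,b)$ is the sum of the squared deviations of $x_a,\ldots,x_{b-1}$ from their mean, computed by Welford's recursion [23]. The familiar identities for this sum survive as inequalities.

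**Lemma 2.7.** *For $a<b<c$, almost surely,*

$$\frac{(b-a)(c-a)}{c-b}\|S(a,b)-S(a,c)\|^2\le\Delta(a,b,c),\tag{2.9}$$

$$(b-a)\|S(a,b)-q_a\|^2+\mathcal E(a,b)\le\sum_{k=a}^{b-1}\|x_k-q_k\|^2.\tag{2.10}$$

*In particular, $\Delta\ge0$, so $\mathcal E$ is superadditive.*

*Proof.* For $a\le k<b$, put $n=b-k$, $m=c-b$ and $d_k=\|S(k,b)-S(k,c)\|$. Apply (2.2) with

$$s=1-\frac1n,\quad t=1-\frac1{n+m},\quad u=x_k-T_kS(k+1,b),\quad v=x_k-T_kS(k+1,c).$$

When $n=1$ we have $s=0$, and we take $u=0$ and $d_b=0$. When $n>1$ we have $\|u-v\|\le d_{k+1}$. Since $t-s=m/(n(n+m))$, it follows that

$$\frac{n(n+m)}md_k^2\le\frac{(n-1)(n-1+m)}md_{k+1}^2+\varepsilon(k,c)-\varepsilon(k,b).$$

Summation over $k$ gives (2.9). Similarly, (2.1) and $q_k=T_kq_{k+1}$ give

$$n\|S(k,b)-q_k\|^2\le(n-1)\|S(k+1,b)-q_{k+1}\|^2+\|x_k-q_k\|^2-\varepsilon(k,b),$$

where the first term on the right is absent for $n=1$. Summation gives (2.10). □

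## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space, and assume (C1) and (C2). Let $x\in L^2(\Omega;C)$, and define $q$ and $D$ by (2.5). There is an absolute constant $K$ such that, for all $\lambda>0$,*

$$\lambda^2\,\mathbb EN_\lambda(W_\mu x:0\le\mu<1)\le KD^2,\qquad\lambda^2\,\mathbb EN_\lambda(S_nx:n\ge1)\le KD^2.\tag{3.1}$$

*Almost surely, $W_\mu x\to q$ as $\mu\uparrow1$ and $S_nx\to q$ as $n\to\infty$, both strongly. One null set serves for all constant anchors $x\in C$.*

*Proof.* Put $e_j=2^{-j}\mathbb E\mathcal E(0,2^j)$. By Lemma 2.7 and stationarity, $0=e_0\le e_1\le\cdots\le D^2$. Therefore

$$\sum_{j\ge l}(e_{j+1}-e_{j-l})\le(l+1)D^2,\qquad l\ge0.\tag{3.2}$$

*Step 1.* Let $V_j$ be the 2-variation of $(S_n)$ over $2^j\le n\le2^{j+1}$. We first show that

$$\mathbb E\sum_jV_j^2\le160D^2.\tag{3.3}$$

Fix $l\le j$ and put $b_i=2^j+i2^{j-l}$. By (2.9),

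$$\begin{aligned}\mathbb E\sum_{i<2^l}\|S_{b_{i+1}}-S_{b_i}\|^2&\le2^{-j-l}\sum_{i<2^l}\mathbb E\Delta(0,b_i,b_{i+1})\\&=2^{-l}(2e_{j+1}-e_j-e_{j-l})\\&\le2^{1-l}(e_{j+1}-e_{j-l}).\end{aligned}$$

Lemma 2.4, Minkowski's inequality and (3.2) yield

$$\Big(\mathbb E\sum_jV_j^2\Big)^{1/2}\le2D\sum_{l\ge0}2^{-l/2}\sqrt{l+1}\le2D(1-2^{-1/2})^{-3/2},$$

where the last step uses the Cauchy–Schwarz inequality. This proves (3.3).

*Step 2.* Next, we select a family of intervals whose total length is controlled by the energy. Fix $M\ge1$ and put $\eta=\lambda/8$. Consider the dyadic intervals of integers $J=[a_J,b_J)\subset[0,2^M)$, and write $\mathcal E(J)=\mathcal E(a_J,b_J)$.

Select the root $[0,2^M)$. Whenever $I$ has been selected, select as its children the maximal dyadic intervals $J\subsetneq I$ such that

$$\Delta(a_J,b_J,b_I)>\eta^2|J|.\tag{3.4}$$

The children of $I$ are disjoint, and (2.8) gives

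$$\Delta(a_J,b_J,b_I)+\mathcal E(J)=\sum_{k\in J}\varepsilon(k,b_I).$$

Since $\varepsilon\ge0$, summing over the children of $I$ gives

$$\eta^2\sum_J|J|\le\mathcal E(I)-\sum_J\mathcal E(J).$$

Let $m(t)$ be the number of selected intervals, other than the root, that contain $t$. Summing the last inequality over all selected $I$, we get $\eta^2\sum_tm(t)\le\mathcal E(0,2^M)$. Hence

$$\lambda^2\,2^{-M}\sum_{t<2^M}\mathbb Em(t)\le64D^2.\tag{3.5}$$

*Step 3.* We now estimate the jumps seen from a point $t\in[0,2^M)$. For $0\le j<M$, let $J_j$ be the dyadic interval of length $2^{j+1}$ containing $t$. Let $I_j$ be the smallest selected interval containing $J_j$. Write $J_j=[a,b)$ and $c=b_{I_j}$.

Either $J_j=I_j$, or $J_j$ is a proper subinterval of $I_j$ contained in none of its children. In both cases,

$$\Delta(a,b,c)\le2^{j+1}\eta^2.\tag{3.6}$$

Put $\beta_j(t)=(2^{-j}\Delta(a,t,b))^{1/2}$. The interval $J_j$ is the disjoint union of $\{t\}$ and one dyadic interval of each length $2^i$, $0\le i\le j$. Each piece lies in $[a,t)$ or in $[t,b)$. Superadditivity and stationarity give

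$$\mathbb E\Delta(a,t,b)\le(e_{j+1}-e_0)+\sum_{i=0}^j2^i(e_{j+1}-e_i)\le2\sum_{i=0}^j2^i(e_{j+1}-e_i).$$

It follows from (3.2) that

$$\mathbb E\sum_{j<M}\beta_j(t)^2\le2D^2\sum_{l\ge0}2^{-l}(l+1)=8D^2.\tag{3.7}$$

Let $G(t)$ be the set of $j<M$ for which $t$ lies in the left half of $J_j$. For $j\in G(t)$ we have $2^j<b-t\le2^{j+1}$. Observe that

$$\Delta(t,b,c)=\Delta(a,b,c)+\Delta(a,t,b)-\Delta(a,t,c)\le\Delta(a,b,c)+\Delta(a,t,b).$$

Together with (2.9) and (3.6), this gives

$$\|S(t,b)-S(t,c)\|^2\le\frac{\Delta(t,b,c)}{b-t}\le2\eta^2+\beta_j(t)^2.$$

Put $\rho_j=\beta_j(t)+V_j\circ\theta^t$. We arrive at

$$\|S(t,t+2^j)-S(t,b_{I_j})\|\le\sqrt2\,\eta+\rho_j,\qquad j\in G(t).\tag{3.8}$$

Consider pairs $j<j'$ as in (1.4) for the family $(S(t,t+2^j))_{j\in G(t)}$. The intervals $I_j$ increase with $j$, so at most $m(t)$ pairs have $I_j\ne I_{j'}$. For every other pair, (3.8) forces $\rho_j>\lambda/4$ or $\rho_{j'}>\lambda/4$. Each index belongs to at most two pairs. Therefore

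$$N_\lambda\big(S(t,t+2^j):j\in G(t)\big)\le m(t)+64\lambda^{-2}\sum_{j<M}\big(\beta_j(t)^2+V_j^2\circ\theta^t\big).\tag{3.9}$$

*Step 4.* We remove the restriction $j\in G(t)$ by averaging over $t$. The set $G(t)$ is not random. By stationarity, the left side of (3.9) has the same expectation as $N_\lambda(S_{2^j}:j\in G(t))$.

Now $j\in G(t)$ exactly when the $j$th binary digit of $t$ is zero. So any given pair $j<j'<M$ lies in $G(t)$ for one quarter of the values of $t$. For every $\omega$, it follows that

$$N_\lambda(S_{2^j}:j<M)\le4\cdot2^{-M}\sum_{t<2^M}N_\lambda(S_{2^j}:j\in G(t)).$$

Take expectations, use (3.3), (3.5), (3.7) and (3.9), and let $M\to\infty$. We obtain

$$\lambda^2\,\mathbb EN_\lambda(S_{2^j}:j\ge0)\le256\cdot169\,D^2.\tag{3.10}$$

Lemma 2.5, with $z_j=S_{2^j}$ and $\rho_j=V_j$, now gives the second inequality in (3.1).

*Step 5.* Finally, we pass to constant weights. Let $\widetilde V_j$ be the 2-variation of $(y_r)$ on $[2^j,2^{j+1}]$. By (2.6), the inner sum of squares at level $l$ in (2.3) has expectation at most $2^{-l}(\varphi(2^{j+1})-\varphi(2^j))$. Hence

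$$\Big(\mathbb E\sum_j\widetilde V_j^2\Big)^{1/2}\le\sqrt2\,D\sum_{l\ge0}2^{-l/2}\le5D.$$

Apply Lemma 2.5 to $(y_r)$, with $z_j=S_{2^j}$ and $\rho_j=\widetilde V_j+\|y_{2^j}-S_{2^j}\|$. By (2.7) and (3.10), this gives the first inequality in (3.1). All these quantities are measurable, because continuity allows us to use rational indices.

By (3.1), almost surely both families have finitely many $\lambda$-jumps for every rational $\lambda>0$. They are therefore Cauchy, and Lemma 2.6 identifies their limits as $q$. For constant anchors, $W_\mu$ and $S_n$ are nonexpansive in $x$, so convergence on a countable dense subset of $C$ implies convergence on $C$. This completes the proof. □

**Corollary 3.2.** *Assume (C1) and (C2).*

(i) *If $x\in L^2(\Omega;C)$ and $r>2$, then the $r$-variation $V$ of either family in (3.1) satisfies $\mathbb P(V>h)\le K_rD^2/h^2$ for all $h>0$, where $K_r$ depends only on $r$.*

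(ii) *If $x\in L^1(\Omega;C)$, then $W_\mu x$ and $S_nx$ still converge strongly almost surely.*

*Proof.* (i) On the event $N_h=0$, sorting the increments by size gives

$$V^r\le\sum_{j\ge0}(2^{-j}h)^rN_{2^{-j-1}h}.$$

Apply (3.1) and Markov's inequality to $N_h$ and to this sum.

(ii) Choose $x'\in\mathcal C$ with $\mathbb E\|x-x'\|$ small. By nonexpansiveness, replacing $x$ by $x'$ changes each member of either family by at most

$$\sup_n\frac1n\sum_{k<n}\|x_k-x'_k\|.$$

By the maximal ergodic inequality, this exceeds $\delta$ with probability at most $\mathbb E\|x-x'\|/\delta$. The families for $x'$ converge, so those for $x$ are almost surely Cauchy. □

The theorem also gives information about families in an arbitrary order.

**Corollary 3.3.** *Let $T_0,T_1,\ldots$ be any nonexpansive self-mappings of $C$ with $F=\bigcap_kF(T_k)\ne\emptyset$. Let $U_k^\mu$ be the limits in (1.1) for the constant anchor $x$ and constant weight $\mu$. Then, for all integers $L\ge1$ and all $\lambda>0$,*

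$$\frac1L\sum_{k<L}N_\lambda\Big(U_k^\mu:0\le\mu\le1-\frac1L\Big)\le(8K+20)\frac{\operatorname{dist}(x,F)^2}{\lambda^2}.\tag{3.11}$$

*Proof.* Put $d=\operatorname{dist}(x,F)$. All the $U_k^\mu$ lie within $d$ of $P_Fx$, so we may assume that $\lambda<2d$. Put $\kappa=8d/\lambda$.

Repeat $T_0,\ldots,T_{2L-1}$ periodically. The shifts of the resulting sequence satisfy (C1) and (C2) on $\Omega=\mathbb Z/2L\mathbb Z$, with $D\le d$. For $k<L$ and $\mu\le1-\kappa/L$, this replacement changes $U_k^\mu$ by at most

$$2d\mu^L\le2de^{-\kappa}\le\lambda/4.$$

By Theorem 3.1 with $\lambda/2$, jumps within this range contribute at most $8Kd^2/\lambda^2$ to (3.11).

On the other hand, (1.1) gives $\sup_k\|U_k^\mu-U_k^{\mu'}\|\le2d|\mu-\mu'|/(1-\mu)$. So the rest of each curve has length at most $2d\log\kappa$ and contains at most $16d^2/\lambda^2$ jumps. At most one jump straddles the two ranges, and $1\le4d^2/\lambda^2$. □

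Next, we consider variable weights. Put $w_k=(1-\mu_k)\mu_0\cdots\mu_{k-1}$. Call the weights *regular* if $\sum_kw_k=1$ and $w_0\ge w_1\ge\cdots$. All nondecreasing weights with $\prod_k\mu_k=0$ are regular, and so are the weights defining $S_n$. Weights following a zero weight do not affect $U_0$, and we set them equal to zero.

**Theorem 3.4.** *Let $C$ be a nonempty bounded closed convex subset of a separable uniformly smooth real Banach space $X$. Assume (C1), and let $x:\Omega\to C$ be measurable. Then there is a fixed point $q$ of $\mathcal T$ such that, almost surely,*

$$\lim_{\delta\downarrow0}\ \sup\big\{\|U_0-q\|:(\mu_k)\text{ regular},\ \mu_0\ge1-\delta\big\}=0.\tag{3.12}$$

*Proof.* We use a pathwise form of the comparison with Browder's curve found in [20, 24]. Let $d=\operatorname{diam}C$, and let $\mathcal J$ be the duality mapping of $X$. It is uniformly continuous on bounded sets and satisfies

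$$\|u+v\|^2\le\|u\|^2+2\langle v,\mathcal J(u+v)\rangle.$$

The space $L^2(\Omega;X)$ is uniformly smooth. By Lemma 2.1, $y_r=W_{1-1/r}x$ converges in $L^2$ to some $q\in F(\mathcal T)$. With $q_k=q\circ\theta^k$, we have

$$\|U_k-q_k\|^2\le\mu_k\|U_{k+1}-q_{k+1}\|^2+2(1-\mu_k)\langle x_k-q_k,\mathcal J(U_k-q_k)\rangle.$$

Iteration gives

$$\|U_0-q\|^2\le2\sum_kw_k\langle x_k-q_k,\mathcal J(U_k-q_k)\rangle.\tag{3.13}$$

Fix an integer $r\ge2$, and put $z_k=y_r\circ\theta^k$ and $a_k=\|U_k-z_k\|$. Then

$$r(U_k-z_k)=(r-1)(U_k-T_kz_{k+1})+(U_k-x_k),$$

and $\|U_k-T_kz_{k+1}\|\le a_{k+1}+(1-\mu_k)d$. Pairing with $\mathcal J(U_k-z_k)$, we obtain

$$\langle x_k-z_k,\mathcal J(U_k-z_k)\rangle\le(r-1)\Big(\frac{a_{k+1}^2-a_k^2}2+(1-\mu_k)d^2\Big).\tag{3.14}$$

Summation by parts gives $\sum_kw_k(a_{k+1}^2-a_k^2)\le w_0d^2$. Also, $\sum_kw_k(1-\mu_k)\le2\sqrt{w_0}$. Indeed, $1-\mu_k\le\sqrt{w_0}$ as long as $\mu_0\cdots\mu_{k-1}\ge\sqrt{w_0}$, and the remaining $w_k$ have sum at most $\sqrt{w_0}$.

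Let $\chi$ be the modulus of continuity of $\mathcal J$ on the ball of radius $d$, and put

$$\psi_r=d\|y_r-q\|+d\,\chi(\|y_r-q\|).$$

These functions are uniformly bounded, and $\mathbb E\psi_r\to0$. Replacing $q_k$ by $z_k$ in (3.13) and using (3.14), we get

$$\|U_0-q\|^2\le2\sum_kw_k\,\psi_r\circ\theta^k+rd^2(w_0+4\sqrt{w_0}).\tag{3.15}$$

This holds outside one null set for all integers $r\ge2$ and all regular weights.

The sum in (3.15) is a convex combination of the Birkhoff averages of $\psi_r$, with coefficients $n(w_{n-1}-w_n)$. The first $N$ coefficients have sum at most $Nw_0$, and $w_0=1-\mu_0\le\delta$. By Birkhoff's theorem, the square of the limit in (3.12) is at most $2\overline\psi_r$, where $\overline\psi_r$ is the limit of these averages. Since $\mathbb E\overline\psi_r\to0$, we have $\inf_r\overline\psi_r=0$ almost surely. □

**Example 3.5.** The following examples show the limits of these statements.

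(a) *The order $D^2/\lambda^2$ is optimal.* On $\mathbb R^m$, let every $T_k$ be the diagonal matrix with entries $\tau_i\in(0,1)$, and let $x=m^{-1/2}(1,\ldots,1)$. Then $D=1$, and the $i$th coordinate of $W_\mu x$ is $m^{-1/2}(1-\mu)/(1-\mu\tau_i)$. Choose the $\tau_i$ successively so close to one that the quotients $(1-\mu)/(1-\mu\tau_i)$ fall from $3/4$ to $1/8$ on disjoint intervals. For $\lambda=1/(2\sqrt m)$ we get $N_\lambda\ge m=D^2/(4\lambda^2)$.

(b) *Stationarity cannot be omitted.* Let $P_1,P_2$ be the projections onto the half-planes $\{(s,t):t\le0\}$ and $\{(s,t):s+t\le0\}$, and let $x=(1,3)$. Every product containing both projections maps $P_1x$ to $(1/2,-1/2)$ and $P_2x$ to $(-1,0)$.

If $T_k=P_i$ for $k\ge m$, then $U_m=(1-\mu)x+\mu P_ix$, so $W_\mu x\to T_0\cdots T_{m-1}P_ix$. Changing the projections from index $n$ onward changes $W_\mu x$ by at most $2\|x\|\mu^n$. Thus, if $P_1$ and $P_2$ alternate in sufficiently long blocks, both points above are cluster points of $W_\mu x$.

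If instead the projections are chosen by independent fair coin tosses, $W_\mu x$ converges almost surely. The backward products $T_0\cdots T_nx$ still diverge, since they take both values infinitely often.

(c) *The limit need not be a common fixed point.* On $\mathbb R$, let $T_ku=\xi_k|u|$, where the $\xi_k$ are independent signs with mean $1/2$. The only common fixed point is $0$, but $F(\mathcal T)=\{s\xi_0:s\ge0\}$. For $x=1$ the limit is $\xi_0/2$.

(d) *Regularity cannot be omitted in (3.12).* On $[-1,1]$, let $T_k=\pm I$ with independent fair signs, and let $x=1$. Then $q=0$ by the strong law of large numbers. Given $\delta\in(0,1)$, almost surely a run of more than $2/\delta$ plus signs starts at some index $m$. Take $\mu_k=1-\delta$ for $k\ge m$, and take the earlier weights sufficiently close to one. Then all weights are at least $1-\delta$, but $|U_0|\ge1/2$.

**Remark 3.6.** When $\Omega$ is a single point, Theorem 3.1 gives the convergence theorems of Browder and Wittmann for (1.2). When $T_k=I$, it gives (1.5). Corollary 3.2(ii) extends the separable Hilbert space case of the Beck–Schwartz theorem to nonlinear mappings. For ordinary ergodic averages, jump inequalities are also known in $L^p$ for $p\ne2$ [11]. We prove only the $L^2$ inequality, and only in Hilbert space.

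## 4. Applications

We first apply the energy to an explicit iteration that uses one mapping at each step.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, suppose that $\theta$ is invertible with measurable inverse. Define*

$$u_1=x_{-1},\qquad u_n=\frac1nx_{-n}+\Big(1-\frac1n\Big)T_{-n}u_{n-1},\quad n\ge2.\tag{4.1}$$

*Then $\|u_n-q\circ\theta^{-n}\|\to0$ almost surely.*

*Proof.* The definitions of Section 2 extend to negative indices, and $u_n=S(-n,0)$. Put

$$G_n=\sum_{k=-n}^{-1}\|x_k-q_k\|^2-\mathcal E(-n,0).$$

By Lemma 2.7, $G_n\ge n\|u_n-q_{-n}\|^2$ and $G_{n+m}\le G_n+G_m\circ\theta^{-n}$. By Lemma 2.6,

$$\frac{\mathbb EG_n}n=D^2-\frac1n\sum_{m=2}^n\Big(1-\frac1m\Big)\|x-\mathcal TS_{m-1}\|_2^2\longrightarrow0.$$

The conclusion follows from Lemma 2.2. □

Next, we turn to the problem considered in [2]. Let $B:C\to H$ be $\alpha$-inverse-strongly monotone with $\alpha>0$, that is,

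$$\langle Bu-Bv,u-v\rangle\ge\alpha\|Bu-Bv\|^2,\qquad u,v\in C.$$

Let $\mathrm{VI}(B,C)$ be the set of $u\in C$ with $\langle Bu,v-u\rangle\ge0$ for all $v\in C$. For $0<\tau\le2\alpha$, the mapping $Q_0=P_C(I-\tau B)$ is nonexpansive and $F(Q_0)=\mathrm{VI}(B,C)$.

Let $A$ be a self-adjoint operator with $\overline\gamma I\le A\le I$, where $\overline\gamma>0$. Let $f:H\to H$ be a contraction with constant $\kappa\in(0,1)$, and let $0<\gamma<\overline\gamma/\kappa$. Then $g=\gamma f+I-A$ is a contraction with constant $c=1-\overline\gamma+\gamma\kappa$.

**Theorem 4.2.** *With $Q_0$ and $g$ as above, let $Q_1,Q_2,\ldots$ be nonexpansive self-mappings of $C$ such that*

$$F=\bigcap_{i\ge1}F(Q_i)\cap\mathrm{VI}(B,C)\ne\emptyset.$$

*Put $R_i=(I+Q_iP_C)/2$ on $H$ for $i\ge0$. Let $(\sigma_k)_{k\in\mathbb Z}$ be a stationary ergodic sequence in $\{0,1,\ldots\}$ that takes each value with positive probability. Let $W_\mu$ be generated by $T_k=R_{\sigma_k}$, and let $z\in F$ be the unique solution of*

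$$\langle(A-\gamma f)z,u-z\rangle\ge0,\qquad u\in F.\tag{4.2}$$

*Then the following hold almost surely.*

(i) *$W_\mu x\to P_Fx$ as $\mu\uparrow1$, for every $x\in H$.*

(ii) *The solution of $z_\mu=W_\mu g(z_\mu)$ converges strongly to $z$ as $\mu\uparrow1$.*

(iii) *For every $v_0\in H$, the following sequence converges strongly to $z$:*

$$v_n=\frac1ng(v_{n-1})+\Big(1-\frac1n\Big)R_{\sigma_n}v_{n-1},\qquad n\ge1.\tag{4.3}$$

*Proof.* We have $F(R_i)=F(Q_i)$. For $p\in F$, (2.1) gives

$$\|R_iu-p\|^2\le\|u-p\|^2-\|u-R_iu\|^2.$$

If $h\in F(\mathcal T)$, take $u=h\circ\theta$ and $i=\sigma_0$, and integrate. This gives $h=h\circ\theta$. By ergodicity, $h$ is constant, and its value is fixed by every $R_i$. Hence $F(\mathcal T)=F$, and Theorem 3.1 gives (i).

Condition (4.2) is equivalent to $z=P_Fg(z)$, which has a unique solution because $P_Fg$ is a contraction. We have

$$(1-c)\|z_\mu-z\|\le\|W_\mu g(z)-P_Fg(z)\|,$$

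so (ii) follows from (i).

For (iii), we use Suzuki's reduction of viscosity methods to Halpern's method [25]. Apply Theorem 4.1 to the reversed sequence $(\sigma_{-k})$, with the constant anchor $g(z)$. The resulting sequence $u_n$ converges almost surely to $z$, and for $n\ge2$,

$$\|v_n-u_n\|\le\Big(1-\frac{1-c}n\Big)\|v_{n-1}-u_{n-1}\|+\frac cn\|u_{n-1}-z\|.$$

Lemma 2.3 gives $\|v_n-u_n\|\to0$. □

**Remark 4.3.** By Theorem 4.2(i), the W-mapping of the averaged family in a stationary ergodic order finds the nearest solution without an outer iteration. The limit is also meaningful when there is no common fixed point. Suppose that $C$ is bounded, the anchor is constant, and the $T_k$ are independent and identically distributed. Then $q=T_0(q\circ\theta)$, and $q\circ\theta$ is independent of $T_0$. So the law of $\lim_{\mu\uparrow1}W_\mu x$ is invariant for the Markov chain $X_{n+1}=T_nX_n$. In this setting, W-mappings play the role of the backward products in Letac's principle [13], with no strict contraction required.
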